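# Optimal Nash Regret and the Price of Strong Fairness in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Nash and $p$-mean regret in $d$-dimensional linear bandits with $\sigma$-sub-Gaussian rewards and non-negative means. Sarkar, Pandey and Ray Chowdhury (2026a) proved the bounds $O(\sigma d\log T/\sqrt T)$ for $p\ge0$ and $O_p(\sigma d^{1+|p|/2}\log T/\sqrt T)$ for $p<0$. We improve both with one algorithm that knows neither $p$ nor the horizon $T$. Up to a lower-order term, its regret is $O_p(\sigma d/\sqrt T)$ for every $p>-1$, including Nash regret, and $O_p(\sigma d^{|p|/2}/\sqrt T)$ for every $p<-3$. These rates have no logarithmic factors, and they are minimax optimal up to constants for $p\in(-1,1]$ and $p<-3$. For $-3\le p\le-1$, we determine the rate within a factor $\widetilde O(d^{1/8})$. In that range, a new lower bound shows that fairness can cost polynomially more than both average regret in linear bandits and fairness in $d$-armed bandits.

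## 1. Introduction

Average regret allows a bandit algorithm to give some users almost nothing, provided later users make up the loss. This is a poor criterion when rounds correspond to people, as in a clinical trial. *Nash regret* (Barman et al., 2023) addresses the problem by taking the geometric mean of the per-round expected rewards. The *$p$-mean regret* (Krishna et al., 2025) takes a power mean instead, and decreasing $p$ puts more weight on the worst-served rounds.

For $k$-armed bandits with sub-Gaussian rewards, the minimax rate at $p=-q<0$ is $\sigma\sqrt{k^{\max(1,q)}/T}$ up to logarithms (Sarkar et al., 2026b). Less is known for linear bandits. Sawarni et al. (2023) obtained Nash regret $\widetilde O(d^{5/4}/\sqrt T)$. Sarkar et al. (2026a) reduced this to $O(\sigma d\log T/\sqrt T)$ and gave a $p$-mean bound that is larger by $d^{q/2}$. They asked whether the latter is tight for $p<-1$. The available lower bounds are $\sigma d/\sqrt T$, from average regret, and $\sigma d^{q/2}/\sqrt T$, from $d$-armed bandits. This leaves a polynomial gap at every negative $p$.

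Our contributions are the following.

(i) We prove a Nash regret bound of order $\sigma d/\sqrt T$, which is optimal up to a universal constant. The same rate holds for every fixed $p>-1$.

(ii) For $p<-3$, we prove the optimal rate $\sigma d^{|p|/2}/\sqrt T$, an improvement by a factor $d\log T$. For $-3\le p\le-1$, we prove $\widetilde O(\sigma d^{(3+|p|)/4}/\sqrt T)$. Hence the earlier dependence on $d$ is not tight for any $p<0$.

(iii) We prove a lower bound $\widetilde\Omega(\sigma d^{(5+2|p|)/8}/\sqrt T)$. For $-5/2<p<-3/2$, it is polynomially larger than both earlier lower bounds.

(iv) The upper bounds come from a single anytime algorithm. Its main ingredient is a *weak recovery* guarantee: on any action set, a fraction $w$ of the worst-case sample size needed to find a good arm already yields a fraction $\Omega(w)$ of the optimal reward in the Gaussian model. We transfer this guarantee to unknown sub-Gaussian noise.

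Our results are statistical, and we do not claim a polynomial-time implementation. Appendix A discusses related work and the origins of the tools we use.

## 2. Problem Statement

The learner knows an action set $\mathcal X\subset\mathbb R^d$ and a noise level $\sigma>0$. In round $t$ it pulls $x_t\in\mathcal X$ and observes a reward with mean $f(x_t)$, where $f(x)=\langle x,\theta^*\rangle$ and $\theta^*$ is unknown. Write
$$\mu=\max_{x\in\mathcal X}f(x),\qquad m_t=\mathbb E[f(x_t)].$$
The Nash regret and the $p$-mean regret are
$$\mathrm{NR}_T=\mathrm R^0_T=\mu-\Big(\prod_{t=1}^Tm_t\Big)^{1/T},\qquad \mathrm R_T^p=\mu-\Big(\frac1T\sum_{t=1}^Tm_t^p\Big)^{1/p}.$$
A power mean with $p<0$ is zero if some $m_t$ is zero. By the power mean inequality, $\mathrm R^p_T$ is non-increasing in $p$.

**Assumption 2.1.** The set $\mathcal X$ is a compact subset of the unit ball that spans $\mathbb R^d$. Also, $\|\theta^*\|_2\le1$ and $f\ge0$ on $\mathcal X$. Each pull of $x$ returns an independent copy of a reward $r_x$ with $\mathbb E e^{\zeta(r_x-f(x))}\le e^{\sigma^2\zeta^2/2}$ for all $\zeta\in\mathbb R$.

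**Remark 2.1.** This is the model of Sarkar et al. (2026a). Realized rewards may be negative, and the noise law is unknown and may depend on the arm.

**Notations.** We assume $\mu>0$, since otherwise the regret is zero, and put $t_0=\max\{1,\sigma^2/\mu^2\}$. We write $q=-p$ when $p<0$. The letters $c,C$ denote positive universal constants, and $c_p,C_p$ (or $C_q$) depend only on $p$. Their values may change between lines. Maximizers are selected by a fixed measurable rule.

## 3. Our Algorithm: AnchorLinBandit

The algorithm runs in epochs of doubling length. Half of the rounds in an epoch go to an *anchor* arm chosen in the previous epoch. The other half go to a *worker*, which collects data and chooses the next anchor. Since all means are non-negative, a good anchor protects the expected reward of every round.

Exploration uses volumetric spanners. A *spanner* of a compact set $\mathcal Y\subset\mathbb R^d$ consists of $u_1,\dots,u_{2d}\in\mathcal Y$, with repetitions allowed, and a linear map $a$ such that
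$$x=\sum_{i=1}^{2d}a_i(x)u_i,\qquad \|a(x)\|_2\le1\qquad\text{for all }x\in\mathcal Y.$$
One always exists (Lemma B.1). Fix a spanner of $\mathcal X$, and let $\beta_n=5120\,\sigma d/\sqrt n$.

> **Algorithm 1: AnchorLinBandit.** Input: $\mathcal X$ and $\sigma$.
>
> Draw the first anchor uniformly from $u_1,\dots,u_{2d}$. For $n=1,2,4,\dots$, run an epoch of $2n$ pairs of rounds. In each pair, a fair coin gives one round to the anchor and the other to the worker. The worker uses only its own observations from this epoch.
>
> 1. Run $\mathrm{Elim}(n)$. Let $z_1,\dots,z_n$ be the arms pulled and $\bar r$ their average observed reward.
> 2. If $n<8d$ or $\bar r\le\beta_n$, run $\mathrm{Scout}(n)$. Otherwise, pull $z_1,\dots,z_n$ again.
> 3. If Scout ran, make its output the next anchor with probability $1/2$. In all other cases, draw the next anchor uniformly from $z_1,\dots,z_n$.

### 3.1 Elimination

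$\mathrm{Elim}(n)$ is phased elimination, stopped after $n$ pulls. Let $L$ be the least non-negative integer with $2d\,4^L\ge n$, and set
$$\eta_\ell=2^{1-\ell}\sigma\sqrt{2d},\qquad \omega_\ell=2^{(L-\ell)/2}\eta_\ell .$$
Start with $\mathcal X_0=\mathcal X$. In phase $\ell$, take a spanner of $\mathcal X_\ell$ and pull each of its $2d$ arms $4^\ell$ times. Let $\hat f(x)$ be the inner product of the coefficient vector of $x$ with the vector of sample means. Then keep
$$\mathcal X_{\ell+1}=\Big\{x\in\mathcal X_\ell:\hat f(x)\ge\max_{\mathcal X_\ell}\hat f-2\omega_\ell\Big\}.$$

### 3.2 Scouting

Scouting improves the anchor while the budget is too small for elimination to work. $\mathrm{Scout}(n)$ draws an integer $i\ge0$ with probability $1/((i+1)(i+2))$. It then runs one of two routines, chosen by a fair coin.

**(a) Sample.** Let $s=2^i$. Draw $s$ indices independently and uniformly from $[2d]$. For each draw, pull the corresponding spanner arm $\lfloor n/s\rfloor$ times. Return the draw with the largest sample mean.

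**(b) Decode.** Let $\rho=2^{-i}\beta_n$, which is a guess for $\mu$. Let $b=\lfloor n/(6d)\rfloor$ and $\tau=b/(100\sigma^2)$. Pull each $u_j$ exactly $3b$ times. Use Lemma B.5 to turn its rewards into a number $Y_j$ whose law is close to $N(f(u_j),1/\tau)$. Return $\psi_{\rho,\tau}(Y)$, where $\psi_{\rho,\tau}$ is the decision rule of Lemma B.4.

If the chosen routine has $s>n$ or $b=0$, it returns $u_1$. Unused pulls are spent on $u_1$.

## 4. Theoretical Results

**Theorem 4.1 (Nash regret).** Under Assumption 2.1, AnchorLinBandit satisfies, for every $T\ge1$,
$$\mathrm{NR}_T\le C\left(\frac{\sigma d}{\sqrt T}+\frac{\mu\,(d^2+d\log T)}{T}\right).$$

**$p$-mean regret.** Define
$$D_p=\begin{cases}d^2,&p>-1,\\ d^{(3+|p|)/2}\log^{2|p|+2}(ed),&-3\le p\le-1,\\ d^{|p|},&p<-3.\end{cases}$$

**Theorem 4.2 ($p$-mean regret).** Under Assumption 2.1, AnchorLinBandit satisfies, simultaneously for all $p\in\mathbb R$ and $T\ge1$,
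$$\mathrm R_T^p\le C_p\left(\sigma\sqrt{\frac{D_p}{T}}+\frac{\mu\,(D_p+d\log T)}{T}\right).$$

**Remark 4.1.** In both theorems, the second term is absorbed by the first once $T\ge(D_p+\log^2T)/\sigma^2$. If $\mu\le\sigma$, it can be dropped for every $T$, because $\mathrm R_T^p\le\mu$ covers the case $T\le D_p$. Some term that does not vanish with $\sigma$ is necessary, since the first pull is uninformed.

**Theorem 4.3 (Lower bounds).** Let $d\ge2$, $p\le1$ and $T\ge(1+\sigma^2)D_p$. For each bound below, there is a finite action set on which every algorithm, even one that knows $p$ and $T$, incurs that regret on some Gaussian instance satisfying Assumption 2.1.

(a) $\mathrm R_T^p\ge \sigma d/(8\sqrt T)$.

(b) If $p=-q<0$, then $\mathrm R_T^p\ge c_p\,\sigma d^{q/2}/\sqrt T$.

(c) If $p=-q<0$, then
$$\mathrm R_T^p\ge c_p\,\frac{\sigma\, d^{(5+2q)/8}}{\sqrt T\,(\log d)^{(3+2q)/4}}.$$

Part (c) is new. Part (a) is the classical bound (Dani et al., 2008), shifted to have non-negative means, and part (b) is due to Sarkar et al. (2026b). We include short proofs of these two to check that they hold under Assumption 2.1.

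**Comparison with Sarkar et al. (2026a).** The table gives the coefficient of $\sigma/\sqrt T$ for fixed $p$ and large $T$.

| Range | Earlier upper bound | Theorem 4.2 | Theorem 4.3 |
|---|---|---|---|
| $0\le p\le1$ | $d\log T$ | $d$ | $d$ |
| $0<q<1$ | $d^{1+q/2}\log T$ | $d$ | $d$ |
| $1\le q\le3$ | $d^{1+q/2}\log T$ | $\widetilde O(d^{(3+q)/4})$ | $\max\{d,\ \widetilde\Omega(d^{(5+2q)/8}),\ d^{q/2}\}$ |
| $q>3$ | $d^{1+q/2}\log T$ | $d^{q/2}$ | $d^{q/2}$ |

Tildes hide powers of $\log d$ only. The bounds match up to constants outside $1\le q\le3$, and up to logarithms at $q=1$ and $q=3$. For $1<q<3$, a gap of at most $\widetilde O(d^{1/8})$ remains.

**A cost specific to linear bandits.** The first and last rows suggest the rate $\max\{d,d^{q/2}\}$ for all $q$. Part (c) rules this out. At $p=-2$ that formula gives $d$, whereas the true exponent of $d$ lies between $9/8$ and $5/4$.

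## 5. Proof Techniques

The earlier analysis guarantees only $m_t\gtrsim\mu/d$ during an exploration phase of about $d^2t_0$ rounds. We show that the expected reward can be made to grow throughout this period.

**Lemma 5.1 (Informal; growing reward floor).** Let $u=t/t_0$. Up to factors that are polylogarithmic in $u$ in the first range and in $d^2/u$ in the second,
$$\frac{m_t}{\mu}\gtrsim\frac{u^{1/3}}d\quad(1\le u\le d^{3/2}),\qquad \frac{m_t}{\mu}\gtrsim\frac u{d^2}\quad(d^{3/2}\le u\le d^2).$$

The precise statement is Lemma B.6. The first range comes from Sample. The means of the spanner arms have Euclidean norm at least $\mu$, so either their average is large or a few of them are large enough to detect.

The second range comes from Decode. Given a prior, we add noise to the observations, in a way that depends on the current posterior covariance. This makes the reward of posterior sampling increase at a guaranteed rate. Minimax duality then removes the prior.

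*Proof sketch (Theorems 4.1 and 4.2).* The floor shows that the first $Cd^2t_0$ rounds contribute $O_p(t_0D_p)$ to $\sum_t(\mu/m_t)^q$. The last of these rounds dominate when $q<1$, and the first dominate when $q>3$. In both cases the logarithms are absorbed by a geometric series. Later rounds have $m_t\ge c\mu$, so their contribution is controlled by average regret.

*Proof sketch (Theorem 4.3(c)).* The arms are $\exp(\widetilde\Theta(d^{1/4}))$ random subsets of $[d]$, each of size about $\sqrt d$. The mean of an arm is proportional to its overlap with one hidden arm. There are too many arms to identify the hidden one in fewer than $\widetilde\Theta(d^{5/4}t_0)$ rounds. There are also too few arms to concentrate measurements on many individual coordinates. The expected reward therefore stays at $\widetilde O(\mu/\sqrt d)$ for that long.

## 6. Conclusion

We determined the minimax Nash regret of sub-Gaussian linear bandits up to a constant, and did the same for $p$-mean regret when $-1<p\le1$ or $p<-3$. Two questions remain open: the exact exponent of $d$ for $-3<p<-1$, and whether the rule in Lemma B.4 can be replaced by an efficient one.

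## References

- S. Barman, A. Khan, A. Maiti, A. Sawarni (2023). Fairness and welfare quantification for regret in multi-armed bandits. *AAAI*.
- A. Beskos, O. Papaspiliopoulos, G. Roberts, P. Fearnhead (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*.
- A. Bhaskara, S. Mahabadi, A. Vakilian (2023). Tight bounds for volumetric spanners and applications. arXiv:2310.00175.
- V. Dani, T. Hayes, S. Kakade (2008). Stochastic linear optimization under bandit feedback. *COLT*.
- R. Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*.
- A. Ghosh (2026). Nash social welfare for multi armed bandits: trajectory-wise expected and high probability regret. arXiv:2610.07737.
- A. Gopalan (2026). Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.
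- E. Hazan, Z. Karnin, R. Meka (2013). Volumetric spanners: an efficient exploration basis for learning. arXiv:1312.6214.
- J. Katz-Samuels, K. Jamieson (2020). The true sample complexity of identifying good arms. *AISTATS*.
- A. Krishna, P. G. John, A. Barik, V. Tan (2025). $p$-mean regret for stochastic bandits. *AAAI*.
- T. Lattimore, C. Szepesvári (2019). An information-theoretic approach to minimax regret in partial monitoring. *COLT*.
- M. Lou, G. Bresler, A. Pananjady (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.
- G. Reeves, J. Xu, I. Zadik (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.
- D. Russo, B. Van Roy (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
- D. Sarkar, N. Pandey, S. Ray Chowdhury (2025). Revisiting social welfare in bandits: UCB is (nearly) all you need. Preprint.
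- D. Sarkar, N. Pandey, S. Ray Chowdhury (2026a). Improved algorithms for Nash welfare in linear bandits. arXiv:2601.22969.
- D. Sarkar, S. Dutta, S. Ray Chowdhury (2026b). Price of fairness in bandits: a tight minimax characterization. arXiv:2607.13402.
- A. Sawarni, S. Pal, S. Barman (2023). Nash regret guarantees for linear bandits. *NeurIPS*.
- K. Wang (2026). Arm elimination is optimal for linear bandits. arXiv:2612.23457.

# Appendix

## A. Related Works

**Works on Nash and $p$-mean regret.** Barman et al. (2023), Krishna et al. (2025) and Sarkar et al. (2025, 2026b) study finitely many unrelated arms. Ghosh (2026) studies trajectory-wise versions of the objective. The closest work is Sarkar et al. (2026a), whose two regret theorems we improve. We take the device of pairing exploratory pulls with an anchor from Sarkar et al. (2026b). Sawarni et al. (2023) had earlier mixed exploration with a fixed safe distribution.

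**Works on average regret.** Wang (2026) and Gopalan (2026) prove $O(d\sqrt T)$ cumulative regret without logarithms. Lemma B.2 is a variant of Wang's result that tracks $\sigma$ and $\mu$ separately, and it uses his idea of relaxing the confidence level in later phases. Average regret bounds do not imply Nash regret bounds, since one round with $m_t=0$ makes the geometric mean zero.

**Sources of techniques.** Volumetric spanners are due to Hazan et al. (2013), and Lemma B.1 is the determinant argument of Bhaskara et al. (2023). Searching random subsets of arms of geometrically increasing size appears in Katz-Samuels and Jamieson (2020) and, in another form, in Sarkar et al. (2026b).

Lemma B.4 uses the stochastic localization of Eldan (2013), the covariance expression for the regret of posterior sampling from Russo and Van Roy (2016), and minimax duality as in Lattimore and Szepesvári (2019). Lemma B.5 combines signed-kernel reductions (Lou et al., 2024) with the Poisson estimator (see Beskos et al., 2006). The construction in Appendix D.2 is related in spirit to all-or-nothing phenomena in sparse regression (Reeves et al., 2019).

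## B. Nash Regret Analysis for AnchorLinBandit

### B.1 Elimination Analysis

**Lemma B.1.** Every non-empty compact $\mathcal Y\subset\mathbb R^d$ has a spanner.

*Proof.* Work in the span of $\mathcal Y$, which we may assume is non-zero. Choose $u_1,\dots,u_{2d}$ to maximize $\det V$, where $V=\sum_iu_iu_i^\top$. Fix $x\in\mathcal Y$ and put $V'=V+xx^\top$.

We have $\det(V'-yy^\top)=\det V'\,(1-y^\top V'^{-1}y)$. By maximality, $x$ minimizes $y^\top V'^{-1}y$ among $u_1,\dots,u_{2d},x$. These $2d+1$ numbers sum to at most $d$. With $v=x^\top V^{-1}x$, this gives $v/(1+v)\le1/2$, so $v\le1$. Take $a_i(x)=u_i^\top V^{-1}x$, for which $\|a(x)\|_2^2=v$. ∎

**Lemma B.2.** The expected cumulative regret of $\mathrm{Elim}(n)$ is at most $G_n:=640\,\sigma d\sqrt n+2d\mu$.

*Proof.* Phase $0$ costs at most $2d\mu$, so assume $L\ge1$. Let $e_\ell$ be the Euclidean norm of the error in the sample means of phase $\ell$. Then $|\hat f-f|\le e_\ell$ on $\mathcal X_\ell$. A centered $s$-sub-Gaussian variable has fourth moment at most $16s^4$, so $\mathbb Ee_\ell^4\le\eta_\ell^4$.

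Let $\mu_\ell=\max_{\mathcal X_\ell}f$. If $e_\ell\le\omega_\ell$, a best arm of $\mathcal X_\ell$ survives. The empirical maximizer always survives, and its mean is at least $\mu_\ell-2e_\ell$. Hence
$$\mathbb E[\mu_\ell-\mu_{\ell+1}]\le 2\,\mathbb Ee_\ell^4/\omega_\ell^3\le2\eta_L2^{-(L-\ell)/2}.$$

Every $x\in\mathcal X_{\ell+1}$ has $\mu_\ell-f(x)\le2e_\ell+2\omega_\ell$. This bound has expectation at most $4\omega_\ell=4\eta_L2^{3(L-\ell)/2}$. Phase $\ell+1$ has at most $16n\,4^{-(L-\ell)}$ pulls. The total regret is therefore at most
$$2d\mu+(2+64)\,n\eta_L\sum_{j\ge1}2^{-j/2}.$$
Finally, $\eta_L\le4\sigma d/\sqrt n$. ∎

### B.2 Scouting Analysis

Let $\vartheta=(f(u_1),\dots,f(u_{2d}))$. Then $f(x)=\langle a(x),\vartheta\rangle$, and so
$$0\le\vartheta_j\le\mu,\qquad\|\vartheta\|_1\ge\|\vartheta\|_2\ge\mu.\tag{1}$$
Sample with $s=1$ returns an arm with expected mean $\|\vartheta\|_1/(2d)\ge\mu/(2d)$.

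**Lemma B.3.** Let $s\le\sqrt d$ and $n\ge256s^3\log(4s)\,t_0$. Then either $\|\vartheta\|_1\ge s\mu$, or Sample with parameter $s$ returns an arm with expected mean at least $s\mu/(32d)$.

*Proof.* Suppose $\|\vartheta\|_1<s\mu$. Entries smaller than $\mu/(2s)$ contribute at most $\mu^2/2$ to $\|\vartheta\|_2^2$. By (1), the other entries sum to at least $\mu/2$. Keep all of them if there are at most $s$, and any $s$ of them otherwise. This gives a set $F$ with $|F|\le s$, $\min_F\vartheta_j\ge\mu/(2s)$ and $\sum_F\vartheta_j\ge\mu/2$.

For $j\in F$, consider the event that exactly one draw lies in $F$ and that it equals $j$. These events are disjoint. Each has probability at least $\frac s{2d}(1-\frac{s^2}{2d})\ge\frac s{4d}$.

Given the draws, all sample means are within $\mu/(8s)$ of their expectations with probability at least $1-2se^{-\log(4s)}=1/2$. In that case the returned arm has mean at least $\vartheta_j-\mu/(4s)\ge\vartheta_j/2$. Summing over $j\in F$ and using $f\ge0$ proves the claim. ∎

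Let $\Theta_\rho$ be the set of vectors $(\langle u_j,\theta\rangle)_{j\le2d}$, over all $\theta\in\mathbb R^d$ such that $\langle\cdot,\theta\rangle$ is non-negative on $\mathcal X$ with maximum in $[\rho,2\rho]$.

**Lemma B.4 (Weak recovery).** For all $\rho,\tau>0$, there is a randomized rule $\psi_{\rho,\tau}:\mathbb R^{2d}\to\mathcal X$ such that, for every $\vartheta\in\Theta_\rho$ and $Y\sim N(\vartheta,I/\tau)$,
$$\mathbb E\big\langle a(\psi_{\rho,\tau}(Y)),\vartheta\big\rangle\ge\frac\rho6\min\Big\{1,\frac{\tau\rho^2}{2d}\Big\}.$$

*Proof.* Put $\lambda=\rho^2/(2d)$ and $v_*=\rho\min\{1,\lambda\tau\}$.

*Step 1: a degraded observation process.* Fix a prior $\pi_0$ on finitely many points $\vartheta^j\in\Theta_\rho$. Let $x^j$ be an optimal arm for $\vartheta^j$, and let $a^j=a(x^j)$. Using $Y$ and an independent Brownian bridge, we can generate the path $y_t=t\vartheta+B_t$ for $t\le\tau$, where $B$ is a standard Brownian motion.

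For a probability vector $\pi$, let $\bar a$ and $\bar\vartheta$ be the $\pi$-averages of the $a^j$ and the $\vartheta^j$. Define
$$\Sigma=\sum_j\pi(j)(\vartheta^j-\bar\vartheta)(\vartheta^j-\bar\vartheta)^\top,\qquad \Gamma=\sum_j\pi(j)\,a^j(\vartheta^j-\bar\vartheta)^\top,\qquad M=\Big(\frac\lambda2(\Sigma+\lambda I)^{-1}\Big)^{1/2}.$$
Note that $M^2\preceq I/2$. Let $B'$ be an independent Brownian motion, and solve
$$dZ=M\,dy+(I-M^2)^{1/2}dB',\qquad dw_j=\langle M\vartheta^j,dZ\rangle-\tfrac12\|M\vartheta^j\|^2dt,$$
starting from zero. Here $M$ is evaluated at $\pi_t(j)\propto\pi_0(j)e^{w_j(t)}$. The coefficients are bounded and Lipschitz in $w$. So there is a unique strong solution, and $\pi_t$ is a function of the path of $Z$ up to time $t$.

Given $\vartheta$, Lévy's characterization shows that $Z-\int M\vartheta\,dt$ is a standard Brownian motion. By Girsanov's theorem, $\pi_t$ is the posterior given $Z$ up to time $t$. The innovation $W=Z-\int M\bar\vartheta\,dt$ is therefore a Brownian motion in the filtration of $Z$. Itô's formula gives $d\pi(j)=\pi(j)\langle M(\vartheta^j-\bar\vartheta),dW\rangle$, and hence
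$$d\bar\vartheta=\Sigma M\,dW,\qquad d\bar a=\Gamma M\,dW.$$

*Step 2: growth of the reward.* Returning $x^j$ with $j\sim\pi_t$ has Bayesian reward $v(t)=\mathbb E\langle\bar a_t,\bar\vartheta_t\rangle$. Non-negativity of the means gives $v(0)\ge0$. By Itô's product rule,
$$v'(t)=\mathbb E\operatorname{tr}(\Gamma M^2\Sigma)=\frac\lambda2\,\mathbb E\Big[\operatorname{tr}\Gamma-\lambda\operatorname{tr}\big(\Gamma(\Sigma+\lambda I)^{-1}\big)\Big].$$
Since $\langle a^j,\vartheta^j\rangle\ge\rho$, we have $\mathbb E\operatorname{tr}\Gamma\ge\rho-v(t)$. Since $\|a^j\|\le1$, Cauchy–Schwarz gives
$$\lambda\operatorname{tr}\big(\Gamma(\Sigma+\lambda I)^{-1}\big)\le\Big(\lambda^2\operatorname{tr}\big(\Sigma(\Sigma+\lambda I)^{-2}\big)\Big)^{1/2}\le\sqrt{2d\cdot\lambda/4}=\frac\rho2.$$
The second inequality applies $s/(s+\lambda)^2\le1/(4\lambda)$ to each eigenvalue $s$ of $\Sigma$. Thus $v'\ge\frac\lambda2(\frac\rho2-v)$, and
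$$v(\tau)\ge\frac\rho2\big(1-e^{-\lambda\tau/2}\big)>0.19\,v_*.$$

*Step 3: removing the prior.* Take a finite net of the bounded set $\Theta_\rho$. The reward vectors of randomized rules on this net form a convex set. Suppose it contains no vector whose entries are all at least $0.19v_*$. A separating hyperplane then gives a prior under which every rule has reward at most $0.19v_*$, contradicting Step 2.

So some rule earns at least $0.19v_*$ at every point of the net. The reward of a rule is Lipschitz in $\vartheta\in\Theta_\rho$, uniformly over rules, because $\|a\|\le1$ and $N(\vartheta,I/\tau)$ is Lipschitz in total variation. A fine enough net therefore gives reward at least $v_*/6$ on all of $\Theta_\rho$. ∎

The rule $\psi_{\rho,\tau}$ needs Gaussian input. The central limit theorem is not accurate enough here, because we must convert $2d$ coordinates with as few as order $\sqrt d$ samples each.

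**Lemma B.5 (Gaussian conversion).** There is a randomized map, depending only on $b$ and $\sigma$, with the following property. Given $3b$ i.i.d. samples from any $\sigma$-sub-Gaussian law with mean $\mu_0$, its output is within total variation distance $C\exp(-cb^{1/6})$ of $N(\mu_0,100\sigma^2/b)$.

*Proof.* We may assume that $b$ is large. Let $\hat\mu$ be the average of the first $b$ samples, and call the others $r_1,r_2,\dots$. Put $\varsigma=10\sigma/\sqrt b$ and $\alpha_s=(r_s-\hat\mu)/(b\varsigma)$. Draw $N\sim\mathrm{Poisson}(b)$. With $\varphi$ the standard normal density, define
$$\kappa=\prod_{s=1}^N\Big(1-\alpha_s\frac{d}{dz}\Big)\varphi .$$
This function integrates to one, but it may take negative values. Draw $Z$ from the density $\tilde\kappa=\kappa_+/\int\kappa_+$, and output $\hat\mu+\varsigma Z$.

If $N>2b$, output $0$ instead. This has probability at most $e^{-b/3}$, so it suffices to analyze the version with unlimited samples. We also restrict to the event $\mathcal P=\{|\hat\mu-\mu_0|\le\sigma\}$, which fails with probability at most $2e^{-b/2}$.

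*Step 1: $\kappa$ is unbiased.* Condition on $\hat\mu$. Put $\Delta=(\mu_0-\hat\mu)/\varsigma=b\,\mathbb E\alpha_1$ and $u=b\,\mathbb E\alpha_1^2\le1/50$. We have $\kappa=\varphi\sum_je_jH_j$, where $e_j$ is the $j$th elementary symmetric polynomial in $\alpha_1,\dots,\alpha_N$ and $H_j$ is the $j$th monic Hermite polynomial.

Let $\zeta$ be a complex Gaussian with $\mathbb E|\zeta|^2=1$. Then
$$\|\kappa\|_1^2\le\int\frac{\kappa^2}\varphi=\sum_jj!\,e_j^2=\mathbb E_\zeta\prod_{s\le N}|1+\alpha_s\zeta|^2.$$
Averaging over $N$ and the samples turns the right side into
$$\mathbb E_\zeta\, e^{2\Delta\operatorname{Re}\zeta+u|\zeta|^2}=\frac{e^{\Delta^2/(1-u)}}{1-u}\le2e^{2\Delta^2}.$$
So we may take expectations term by term in the Hermite expansion. Since $\mathbb Ee_j=\Delta^j/j!$, we get $\mathbb E[\kappa\mid\hat\mu]=\varphi(\cdot-\Delta)$. If $Z$ had this density, the output would have exactly the target law.

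Now $\|\tilde\kappa-\kappa\|_1=2\int\kappa_-$, so it remains to bound $\mathbb E[\mathbf 1_{\mathcal P}\int\kappa_-]$. As $\Delta$ is $\frac1{10}$-sub-Gaussian, the calculation above also gives
$$\mathbb E\big[\mathbf 1_{\mathcal P}\|\kappa\|_1^2\big]\le3.\tag{2}$$

*Step 2: $\kappa$ is nearly non-negative.* Let $\mathcal E$ be the event that $\sum_{s\le N}\alpha_s^2\le1/5$ and $\max_{s\le N}|\alpha_s|\le b^{-1/4}$. On $\mathcal P$, it holds whenever
$$N\le2b,\qquad\sum_{s\le2b}(r_s-\mu_0)^2\le8b\sigma^2,\qquad\max_{s\le2b}|r_s-\mu_0|\le9\sigma b^{1/4}.$$
Using $\mathbb E e^{(r_s-\mu_0)^2/(4\sigma^2)}\le\sqrt2$, these conditions fail with probability at most $Ce^{-c\sqrt b}$. By (2) and Cauchy–Schwarz, the event $\mathcal P\setminus\mathcal E$ contributes at most $Ce^{-c\sqrt b}$.

On $\mathcal E$, put $\bar\alpha=\sum_s\alpha_s$ and $v=1-\sum_s\alpha_s^2\in[4/5,1]$. Let $E(y)=(1+y)e^{-y+y^2/2}$ and $R(\xi)=\prod_sE(\alpha_s\xi)$. Integration by parts gives, for complex $\xi$,
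$$\int e^{\xi z}\kappa(z)\,dz=e^{\bar\alpha\xi+v\xi^2/2}R(\xi).$$
Invert this transform along the line $\operatorname{Re}\xi=z/v$. With $\varphi_v$ the $N(0,v)$ density and $g\sim N(0,1)$, we obtain
$$\kappa(\bar\alpha+z)=\varphi_v(z)\,\mathbb E_g\,R\big(z/v+ig/\sqrt v\big).\tag{3}$$

We use two bounds on $E$. The first is $|E(y)|\le e^{(\operatorname{Re}y)^2}$, which follows from $|1+y|^2\le e^{2\operatorname{Re}y+|y|^2}$. It shows that $|R|\le e^{z^2/(4v)}$ in (3). This justifies the inversion and gives $|\kappa(\bar\alpha+z)|\le e^{-z^2/4}$.

The second is the standard bound for Weierstrass factors: $|E(y)-1|\le|y|^3$ when $|y|\le1$. Let $K=b^{1/12}/2$. If $|z|,|g|\le K$, the argument $\xi$ of $R$ in (3) has modulus at most $2K$. Then $\sum_s|\alpha_s\xi|^3\le1/5$, so $|R-1|\le e^{1/5}-1<1/4$. For $|z|\le K$, the expectation in (3) is therefore at least
$$\tfrac34-2e^{-K^2/2}\big(\tfrac34+e^{5K^2/16}\big)>0.$$
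Hence, on $\mathcal E$, we have $\int\kappa_-\le\int_{|z|>K}e^{-z^2/4}dz\le Ce^{-cb^{1/6}}$. ∎

### B.3 Per-Round and Cumulative Guarantees

Let $I$ and $J$ be the largest integers with $2^I\le\sqrt d$ and $4^J\le\sqrt d$. Define
$$T_0=0,\qquad T_i=2^{13}(i+1)8^it_0\quad(i\ge1),\qquad T_j'=128\cdot4^{-j}d^2t_0.$$

**Lemma B.6 (Reward floor).** For $0\le i\le I$ and $0\le j\le J$,
$$m_t\ge\frac{c\,\mu\,2^i}{(i+1)^2d}\quad\text{for all }t\ge T_i,\qquad m_t\ge\frac{c\,\mu\,4^{-j}}{(j+1)^2}\quad\text{for all }t\ge T'_j.$$

*Proof.* In every round, $m_t$ is at least half the expected mean of the anchor. In the first epoch only the case $i=0$ applies, and it follows from (1). A later round $t$ uses an anchor produced by an epoch with $n>t/16$.

Suppose first that $n\ge8d$ and $\mu\ge\beta_n/2$. Then $G_n\le n\mu/2$, so a uniformly random arm among $z_1,\dots,z_n$ has expected mean at least $\mu/2$. Hence $m_t\ge\mu/8$, which implies both claims.

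Otherwise, Scout runs with probability at least $1/2$. This is automatic if $n<8d$. If $\mu<\beta_n/2$, it follows from Chebyshev's inequality, because the average noise has variance at most $\sigma^2/n$. Scout uses fresh data, so $m_t\ge g_n/8$, where $g_n$ is the expected mean of its output.

*First claim.* Scout runs Sample with $s=1$ with probability $1/4$, which settles $i=0$. If $i\ge1$ and $t\ge T_i$, then Lemma B.3 applies with $s=2^i$. Either of its alternatives gives $g_n\ge c\mu2^i/((i+1)^2d)$.

*Second claim.* If $t\ge T_j'$, then $n\ge8\cdot4^{-j}d^2t_0\ge8d^{3/2}$. In particular $n\ge8d$, so we are in the case $\mu<\beta_n/2$. Some guess $\rho=2^{-i'}\beta_n$ then satisfies $\rho\le\mu\le2\rho$. Since $2^{i'}\le2\beta_n/\mu\le2^{j+12}$, Scout runs Decode with this guess with probability at least $c/(j+1)^2$. Moreover,
$$b\ge\frac n{12d}\ge\frac{\sqrt d}2,\qquad\frac{\tau\rho^2}{2d}\ge\frac{4^{-j}}{1200}.$$
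By Lemmas B.4 and B.5, the output of this call has expected mean at least
$$\mu\Big(\frac{4^{-j}}{14400}-2d\cdot Ce^{-cd^{1/12}}\Big).$$
As $4^{-j}\ge d^{-1/2}$, this is at least $c\mu4^{-j}$ when $d$ exceeds a universal constant. For smaller $d$, the second claim follows from the first with $i=0$. ∎

**Lemma B.7 (Cumulative regret).** For every $T$,
$$\sum_{t\le T}(\mu-m_t)\le C\big(\sigma d\sqrt T+\mu d\log(2T)\big).$$

*Proof.* Let $P_n$ be the probability that Scout runs in the epoch with parameter $n$. If $n<8d$, then $n\mu P_n\le8d\mu\le4G_n$. Otherwise, $\mu\mathbf 1\{\bar r\le\beta_n\}\le\beta_n+|\mu-\bar r|$, which gives
$$n\mu P_n\le n\beta_n+G_n+\sigma\sqrt n\le CG_n.$$
The worker's regret in this epoch is at most $2G_n+n\mu P_n$. The anchor it produces is pulled $4n$ times, at a cost of at most $4(G_n+n\mu P_n)$. The initial anchor costs at most $2\mu$. Sum these bounds over the powers of two $n\le T$. ∎

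### B.4 Nash Regret (Proof of Theorem 4.1)

For $q>0$, define
$$H_q=d^q\sum_{i=0}^I(i+1)^{2q+1}2^{(3-q)i}+d^2\sum_{j=0}^J(j+1)^{2q}4^{(q-1)j}.\tag{4}$$
Note that $H_q\ge d^2$.

**Lemma B.8.** For all $q>0$ and $T\ge1$,
$$\mathrm R_T^{-q}\le C_q\Big(\sigma\sqrt{H_q/T}+\mu(H_q+d\log T)/T\Big).$$

*Proof.* We have $T_J'\le512d^{3/2}t_0\le T_{I+1}$. So every $t<T_0'$ lies in some $[T_i,T_{i+1})$ with $0\le i\le I$, or in some $[T'_j,T'_{j-1})$ with $1\le j\le J$. These intervals contain at most $T_{i+1}$ and $T'_{j-1}$ rounds, respectively. Lemma B.6 then gives
$$\sum_{t<T_0'}(\mu/m_t)^q\le C_qt_0H_q.$$
For $t\ge T_0'$ it gives $m_t\ge c\mu$, and hence $(\mu/m_t)^q-1\le C_q(\mu-m_t)/\mu$.

Put $B=\frac1T\sum_{t\le T}\big((\mu/m_t)^q-1\big)\ge0$. Then
$$\mathrm R_T^{-q}=\mu\big(1-(1+B)^{-1/q}\big)\le\frac{\mu B}q\le\frac{C_q}T\Big(\mu H_q+\frac{\sigma^2H_q}\mu+\sum_{t\le T}(\mu-m_t)\Big).$$
If $\mu\le\sigma\sqrt{H_q/T}$, the lemma follows from $\mathrm R_T^{-q}\le\mu$. Otherwise $\sigma^2H_q/(\mu T)\le\sigma\sqrt{H_q/T}$, and Lemma B.7 completes the proof. ∎

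At $q=1/2$, the first term of (4) is $O(d^{7/4}\log^3(ed))$ and the second is $O(d^2)$. So $H_{1/2}\le Cd^2$. Since $\mathrm{NR}_T\le\mathrm R_T^{-1/2}$, Theorem 4.1 follows. ∎

## C. $p$-mean Regret Analysis (Proof of Theorem 4.2)

For $p\ge0$, use $\mathrm R_T^p\le\mathrm{NR}_T$. For $p=-q<0$, by Lemma B.8 it suffices to show that $H_q\le C_qD_p$.

The first term of (4) is at most $C_qd^q$ if $q>3$, because the series converges. If $q\le3$, it is at most $d^{(3+q)/2}(I+1)^{2q+2}$.

The second term is at most $C_qd^2$ if $q<1$. If $q\ge1$, it is at most $d^{(3+q)/2}(J+1)^{2q+1}$.

Both $I+1$ and $J+1$ are at most $\log(ed)$, which settles $1\le q\le3$. Finally, $(3+q)/2<2$ when $q<1$, and $(3+q)/2<q$ when $q>3$. In these two cases the terms containing logarithms are of lower order. ∎

## D. Lower Bounds (Proof of Theorem 4.3)

**Lemma D.1.** Let $q,w>0$ satisfy $1/T\le w^q\le1/3$, and put $n=\lceil2Tw^q\rceil\le3Tw^q$. Suppose that, for each $t\le n$, the average of $m_t/\mu$ over a finite family of instances is at most $w$. Then some instance in the family has $\mathrm R_T^{-q}\ge(1-2^{-1/q})\mu$.

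*Proof.* By Jensen's inequality, the family average of $\frac1T\sum_{t\le T}(\mu/m_t)^q$ is at least $nw^{-q}/T\ge2$. Some instance attains at least this average. ∎

Parts (b) and (c) need only be proved for $d$ larger than a constant depending on $q$. For smaller $d$, they follow from part (a) by decreasing $c_p$.

### D.1 Parts (a) and (b)

**Part (a).** Let $k=d-1$ and $\Delta=\sigma/(2\sqrt T)$. For $z,\omega\in\{\pm1\}^k$, take the arms $(1,z/\sqrt k)/\sqrt2$ and the parameters $\sqrt2\Delta(k,\sqrt k\,\omega)$. The means are $\Delta(k+\langle z,\omega\rangle)\ge0$, and each parameter has norm $2\Delta k\le1$.

If two sign vectors $\omega$ differ in one entry, the laws of the history have KL divergence $1/2$, and so total variation distance at most $1/2$. For uniform $\omega$, each sign played in each round is therefore wrong with probability at least $1/4$. A wrong sign costs $2\Delta$. Hence some instance has $\mathrm R_T^p\ge\mathrm R_T^1\ge k\Delta/2\ge\sigma d/(8\sqrt T)$.

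**Part (b).** Take $w=4/d$ and $n$ as in Lemma D.1. Use the arms $e_1,\dots,e_d$ and the parameters $\mu e_i$, with $\mu=\sigma/\sqrt n\le1$. Let $L_{t,i}$ be the likelihood ratio of instance $i$ against the zero parameter after $t$ rounds. Put $W_t=\sum_i\mathbb E_0(L_{t,i}-1)^2$.

Only the ratio of the pulled arm changes in a round, and $\mathbb E_0\max_iL_{t,i}^2\le2(1+W_t)$. Thus
$$W_{t+1}-W_t\le2(e^{1/n}-1)(1+W_t),$$
which gives $1+W_t\le e^{2t/n}$. The average probability of pulling the optimal arm in round $t+1\le n$ is at most
$$\frac1d\,\mathbb E_0\max_iL_{t,i}\le\frac{1+\sqrt{W_t}}d\le\frac4d.$$
Lemma D.1 now gives part (b).

### D.2 Part (c)

Let $d$ be sufficiently large, and set
$$k=\sqrt d,\quad\ell=\lceil100\log d\rceil,\quad\Lambda=1700\ell,\quad h=\lfloor10^{-5}\sqrt{k/\ell}\rfloor,\quad A=h\Lambda^2/\ell,\quad N=\lceil e^{8A}\rceil.$$
Thus $A=\Theta(\sqrt{k\ell})$. Let $\nu$ be the law of a subset of $[d]$ that contains each coordinate independently with probability $1/k$.

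**Lemma D.2.** There are sets $S_1,\dots,S_N\subset[d]$ with the following properties.

1. Each has size in $[k/2,2k]$, and their indicator vectors span $\mathbb R^d$.
2. For any $j$ distinct indices, at most $j^2+2j\log N$ coordinates lie in two or more of the corresponding sets.
3. Let $E$ be a family of sets $S$ defined by at most four strict or weak inequalities of degree at most two in $\mathbf 1_S$. Then $\frac1N|\{i:S_i\in E\}|\le\nu(E)+e^{-7A/2}$.

*Proof.* Draw the sets independently from $\nu$. We show that each property fails with probability $o(1)$ as $d\to\infty$.

The size bounds fail with probability at most $2Ne^{-k/8}$. Each draw lies outside any given proper subspace with probability at least $1/k$. As $N/(dk)\to\infty$, the vectors span with probability $1-o(1)$.

For fixed indices, the count $U$ in property 2 is binomial with mean at most $j^2/2$, so $\mathbb Ee^U\le e^{j^2}$. Markov's inequality and a union bound give failure probability at most $\sum_{j\ge2}N^jN^{-2j}$.

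By the Sauer–Shelah lemma, there are $2^{O(d^3)}$ families $E$. By Hoeffding's inequality, each violates property 3 with probability at most $\exp(-2e^A)$. ∎

Fix such sets. Put $w=3\Lambda/k$ and take $n$ as in Lemma D.1. The assumption on $T$ gives $n\ge(1+\sigma^2)d^{5/4}$. Define
$$n_0=\lceil n/h\rceil\ge(1+\sigma^2)d,\qquad\gamma=(4\ell n_0)^{-1/2}.$$
The arms are the vectors $\mathbf 1_{S_i}/\sqrt{2k}$. A hidden set $S$ defines the parameter $\sigma\gamma\sqrt{2k}\,\mathbf 1_S$, which has norm at most one when $S$ is one of the $S_i$.

Write $X_t$ for the set played in round $t$. After division by $\sigma$, its reward is $r_t\sim N(\gamma|X_t\cap S|,1)$. Let $\mathbb P_*$ be the law of the interaction when $S=S_i$ for a uniform index $i$. We first study the auxiliary law $\mathbb P_\nu$, under which the arms are unchanged but $S\sim\nu$.

**Lemma D.3.** For every algorithm and every $t\le n$, $\mathbb P_\nu(|X_t\cap S|>\Lambda)\le d^{-12}$.

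*Proof.* Condition on the algorithm's random seed. Call the first $n_0$ pulls of each arm *fresh*. An arm is *saturated* once it has been pulled $n_0$ times, so at most $h$ arms become saturated. A coordinate is *exposed* once it has belonged to the played set in $2n_0$ fresh pulls.

*Step 1: few coordinates are exposed.* Fix any sequence of at most $n$ pulls. Select each arm independently, with probability equal to its number of fresh pulls divided by $n_0$. The number of selected arms has mean at most $h$ and second moment at most $h^2+h$.

For an exposed coordinate, the number $U$ of selected arms containing it has mean at least $2$. Hence $\mathbb P(U\le1)\le2\,\mathbb E2^{-U}\le2/e<3/4$. Taking expectations in property 2, the number of exposed coordinates is at most
$$4(h^2+h+2h\log N)\le80hA\le k/8.$$

*Step 2: additional information.* For the analysis, we make the following queries after each round before $t$. First, for each newly exposed coordinate in turn, we reveal whether it lies in $S$. Second, if the played arm has just become saturated, we announce how many of its unrevealed coordinates lie in $S$. Its mean is then known, so later pulls of that arm carry no further information.

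In round $t$, before observing the reward, split $X_t$ by a fixed rule into $17$ parts of size at most $k/8$. Fix the index of one part, and reveal its remaining coordinates one at a time. In total, there are at most $k/4$ membership queries and at most $h$ count queries.

Before any query, divide the unrevealed coordinates into blocks. Each arm whose count has been announced contributes the block of its unrevealed coordinates. The remaining coordinates form the *background*. A coordinate in two saturated arms is revealed before the second count is announced. So the blocks are disjoint, and every count query concerns a subset of the background. Each arm block has at least $k/4$ elements.

*Step 3: local changes barely affect the likelihood.* Let $\mathcal H$ be the information available before a query. The posterior of $S$ is supported on the sets consistent with the answers so far. On these sets it is proportional to $\nu(S)\mathcal L(S)$, where
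$$\mathcal L(S)=\exp\Big(-\frac12\sum_{u\text{ fresh}}(r_u-\gamma|X_u\cap S|)^2\Big).$$
Here and below, sums range over the rounds observed so far. Define
$$Z_j(S)=\gamma\sum_{u\text{ fresh}:\ j\in X_u}(r_u-\gamma|X_u\cap S|).$$
Call $S$ *typical* if $|Z_j(S)|\le1$ for every unrevealed $j$.

An unrevealed coordinate has appeared in at most $2n_0$ fresh pulls. Suppose $S'$ is obtained from a typical $S$ by deleting an unrevealed coordinate, or by exchanging it for another unrevealed coordinate. Expanding the square gives
$$\log\frac{\mathcal L(S')}{\mathcal L(S)}\ge-2-2n_0\gamma^2\ge-3.\tag{5}$$

For the true $S$, the quantity $Z_j(S)/\gamma$ is a partial sum of at most $2n_0$ independent standard Gaussians. By the maximal inequality, the probability that $S$ is atypical at some query is at most $2de^{-\ell}\le2d^{-99}$. Let $\delta=d^{-20}$, and call a query *regular* if $\mathbb P_\nu(S\text{ atypical}\mid\mathcal H)\le\delta$. By Markov's inequality, all queries are regular except with probability at most $2kd^{-79}$.

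*Step 4: counts are small.* Consider a regular count query on a set $F$, and let $U=|F\cap S|$. Deleting a background element from $S$ preserves consistency and multiplies $\nu(S)$ by $k-1$. By (5), for every integer $a\ge1$,
$$\begin{aligned}a\,\mathbb P_\nu(U\ge a,\ S\text{ typical}\mid\mathcal H)&\le\sum_{j\in F}\mathbb P_\nu(j\in S,\ U\ge a,\ S\text{ typical}\mid\mathcal H)\\&\le\frac{2k\,e^3}{k-1}\,\mathbb P_\nu(U\ge a-1\mid\mathcal H).\end{aligned}$$
For $a\ge100$, it follows that $\mathbb P_\nu(U\ge a\mid\mathcal H)\le\frac12\mathbb P_\nu(U\ge a-1\mid\mathcal H)+\delta$. Iterating gives $\mathbb P_\nu(U>2\ell\mid\mathcal H)\le3\delta$.

*Step 5: few memberships are positive.* Consider a regular membership query on a coordinate $j$, and suppose all counts announced so far are at most $2\ell$. If $j$ is in the background, deletion gives $\mathbb P_\nu(j\in S\mid\mathcal H)\le e^3/(k-1)+\delta$.

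If $j$ is in an arm block $F$, exchanges inside $F$ preserve both consistency and $\nu(S)$. By (5),
$$\begin{aligned}(|F|-2\ell)\,\mathbb P_\nu(j\in S,\ S\text{ typical}\mid\mathcal H)&\le\sum_{j'\in F}\mathbb P_\nu(j\in S,\ j'\notin S,\ S\text{ typical}\mid\mathcal H)\\&\le e^3\sum_{j'\in F}\mathbb P_\nu(j'\in S\mid\mathcal H)\le2e^3\ell.\end{aligned}$$
In both cases, $\mathbb P_\nu(j\in S\mid\mathcal H)\le200\ell/k$.

Stop before the first irregular query, or after the first count above $2\ell$. Until then, the number of positive membership answers is dominated by a binomial variable with mean at most $50\ell$. It exceeds $100\ell$ with probability at most $e^{-\ell}$.

If we never stop, every element of $S$ in the chosen part of $X_t$ is among these positive answers. A union bound over the $17$ parts gives
$$\mathbb P_\nu(|X_t\cap S|>1700\ell)\le17\big(2kd^{-79}+3h\delta+e^{-\ell}\big)\le d^{-12}.\qquad∎$$

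**Lemma D.4.** For every algorithm and every $t\le n$, $\mathbb P_*(|X_t\cap S|>\Lambda)\le d^{-8}$.

*Proof.* Define
$$Q_t(S)=\gamma^2\sum_{u\le t}|X_u\cap S|^2,\qquad L_t(S)=\exp\Big(\gamma\sum_{u\le t}r_u|X_u\cap S|-\frac{Q_t(S)}2\Big).$$
Then $L_t(S)$ is the likelihood ratio against the zero parameter, whose expectation we denote by $\mathbb E_0$. Both $Q_t$ and $\log L_t$ are quadratic in $\mathbf 1_S$.

*A transfer inequality.* Let $E$ be the event that $Q_t(S)\le2A$ and that $\mathbf 1_S$ satisfies one further inequality of degree at most two. This inequality may depend on the first $t$ rounds and on $X_{t+1}$. We claim that
$$\mathbb P_*(E)\le\mathbb P_\nu(E)+2e^{-A/2}.\tag{6}$$
Indeed, property 3 applies to each fixed history, so
$$\mathbb P_*(E,\ L_t\le e^{3A})=\mathbb E_0\int_0^{e^{3A}}\frac{|\{i:S_i\in E,\ y<L_t(S_i)\le e^{3A}\}|}N\,dy\le\mathbb P_\nu(E)+e^{-A/2}.$$
When $S$ is the true set, $L_t(S)e^{-Q_t(S)}$ is an exponential martingale with mean one. Hence $\mathbb P_*(Q_t\le2A,\ L_t>e^{3A})\le e^{-A}$, and (6) follows.

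*Controlling $Q_n$.* We have $\gamma^2n\le h/(4\ell)$. Rounds with overlap at most $\Lambda$ therefore contribute at most $A/4$ to $Q_n$. By Lemma D.3 and $|X_u|^2\le4d$, the other rounds contribute at most $hd^{-11}$ in $\mathbb P_\nu$-expectation. Thus $\mathbb P_\nu(Q_n>A)\le d^{-11}$.

Split the $n$ rounds into at most $d^2$ fixed intervals, each of length at most $n_0/d$. On each interval, $Q$ increases by at most $4\gamma^2n_0\le A$. If $Q_n>2A$, then $A<Q_t\le2A$ at the end of some interval. Applying (6) at each endpoint gives
$$\mathbb P_*(Q_n>2A)\le d^2\big(d^{-11}+2e^{-A/2}\big).$$
Finally, apply (6) at time $t-1$ to the event $\{Q_{t-1}\le2A,\ |X_t\cap S|>\Lambda\}$, and use Lemma D.3. The two bounds sum to at most $d^{-8}$ for large $d$. ∎

**Completing the proof.** On instance $S_i$, the optimal mean is $\mu=\sigma\gamma|S_i|\ge\sigma\gamma k/2$. By Lemma D.4, for each $t\le n$, the average of $m_t/\mu$ over the instances is at most $2\Lambda/k+d^{-8}\le w$. Lemma D.1 therefore gives an instance with $\mathrm R_T^{-q}\ge c_p\mu$.

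Since $n_0\le2n/h$ and $n\le3Tw^q$, every instance in the family satisfies
$$\mu^2\ge\frac{\sigma^2dh}{32\,\ell n}\ge\frac{\sigma^2dh}{96\,\ell\,Tw^q}\ge c_p\,\frac{\sigma^2\,d^{5/4+q/2}}{T\,(\log d)^{3/2+q}}.$$
Taking square roots proves part (c). ∎
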